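\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\omega}
\newcommand{\wsd}{\succsim^{sd}}
\newcommand{\ssd}{\succ^{sd}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\nul}{\varnothing}
\DeclareMathOperator{\conv}{conv}

\title{The complexity of the core in housing markets\\ with fractional endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Zhang (2025) study the core of a housing market with fractional endowments and strict ordinal preferences. They ask whether an ordinal algorithm can find a weak core allocation that treats equals equally. For rational endowments, we give such an algorithm. It reduces the problem in polynomial time to path following in the class PPAD, and its output is exact and sd-efficient. We also prove that finding any weak core allocation is PPAD-hard, so there is no polynomial-time algorithm unless every problem in PPAD has one. We strengthen both of their negative results as well. Deciding whether the strong core is nonempty is $\Sigma_2^p$-complete. In a ten-agent economy, every weak core allocation gives some agent an assignment that is strictly stochastically dominated, for her, by that of an agent with the same endowment.
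\end{abstract}

\section{Introduction}\label{section:intro}

This paper asks how to find core allocations in a housing market where agents own fractions of objects. In the model of \citet{SS74}, every agent owns one whole object. With strict preferences, the top trading cycle algorithm then finds the unique strong core allocation \citep{RP77}, and it does so in polynomial time. We show that the situation is very different under fractional ownership, even though agents still report nothing but strict rankings.

We use the definitions of \citet{YZ25}, which compare assignments by first-order stochastic dominance. An allocation is in the weak core if every assignment weakly dominates its recipient's endowment and no coalition can use its own endowments to make all members strictly better off. The strong core also excludes coalitions that benefit one member and leave the others weakly better off. Yu and Zhang prove three statements: the strong core can be empty, some weak core allocation always satisfies equal treatment of equals (ETE), and the weak core can be incompatible with equal-endowment no envy (EENE). Their existence proof takes a limit of equilibria with slack \citep{MC92}. They leave open whether an algorithm using only ordinal information can find a weak core allocation with ETE.

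We answer this question for rational endowments and determine the complexity of the problem. One approximate fixed point computation, followed by a polynomial-time procedure, yields an exact weak core allocation that is sd-efficient and satisfies ETE. Our main contribution is the matching lower bound: finding any weak core allocation is PPAD-hard, even with no fairness or efficiency requirement. Thus no polynomial-time trading or eating procedure always selects from the weak core, unless all of PPAD is solvable in polynomial time. We also show that recognizing the economies with a nonempty strong core is $\Sigma_2^p$-complete. Finally, we show that the weak core conflicts even with the weak form of EENE, which only forbids an agent's assignment to be strictly dominated, for her, by that of an equally endowed agent.

\citet{AS11} give an algorithm for individually rational and sd-efficient allocations without justified envy, but they do not require core stability. When all objects are divided equally, \citet{B18} obtains sd-efficient weak core allocations from Walrasian equilibria, and shows that the weak core conflicts with envy-freeness. \citet{BLXZ26} prove that the rejective core is nonempty for agents with cardinal utilities. Individual rationality there is in terms of expected utility, which is weaker than the requirement here. With cardinal utilities as input, it is PPAD-hard to find an approximate Hylland--Zeckhauser equilibrium \citep{CCPY22}, or an envy-free and Pareto optimal allocation \citep{TV24}. These results do not settle the ordinal problem, because an ordinal algorithm is free to choose convenient utilities, or to use none.

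Our hardness proof therefore builds agents whose demand is determined by individual rationality and the budget constraint, whatever their utilities. We extract approximate prices from a core allocation by adapting the argument of \citet{A78}. \citet{TV24} similarly recover prices from allocations in markets with many copies of each agent. Like \citet{CCPY22}, we reduce from threshold games. Using large traders to confine prices goes back to \citet{CDDT09}, and \citet{CPY17} identify non-monotone demand as a general source of hardness. Our algorithm uses the rounding technique of \citet{GLS88}. Our result on the strong core extends the two-tier structure of Yu and Zhang's example to many tiers.

\section{Housing markets with fractional endowments}\label{section:model}

An \textbf{economy} has a set $I$ of $n$ agents, a set $O$ of $n$ objects, a strict ranking $\succ_i$ of $O$ for each agent, and a doubly stochastic matrix $\w$ whose row $\w_i$ is the endowment of $i$. We write $o'\succsim_i o$ if $o'\succ_i o$ or $o'=o$. For $y\in\mathbb{R}^O_+$, let $|y|=\sum_o y_o$. An \textbf{assignment} for $i$ is a vector $y\in\mathbb{R}^O_+$ with $|y|=|\w_i|$. A \textbf{reallocation} for a coalition $S\subseteq I$ is a list of assignments $(y_i)_{i\in S}$ with $\sum_{i\in S}y_i=\sum_{i\in S}\w_i$. An \textbf{allocation} is a reallocation for $I$.

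Let $F_i(y,o)=\sum_{o'\succsim_i o}y_{o'}$. We write $y\wsd_i y'$ if $F_i(y,o)\ge F_i(y',o)$ for every $o$, and $y\ssd_i y'$ if in addition $y\ne y'$. An assignment $y$ is \textbf{individually rational} (IR) for $i$ if $y\wsd_i\w_i$, and a reallocation is IR if all its assignments are. An allocation $x$ is \textbf{sd-efficient} if no allocation $y\neq x$ has $y_i\wsd_i x_i$ for all $i$.

Two agents are \textbf{equals} if they have the same endowment and the same ranking. An allocation $x$ satisfies \textbf{ETE} if equals receive the same assignment. It satisfies \textbf{EENE} if $\w_i=\w_j$ implies $x_i\wsd_i x_j$. It satisfies \textbf{weak EENE} if there are no $i,j$ with $\w_i=\w_j$ and $x_j\ssd_i x_i$. EENE implies weak EENE.

In computational statements, the input consists of the rankings and of rational endowments written in binary. A search problem is \textbf{in PPAD} if it reduces in polynomial time to the path-following problem \textsc{End-of-Line} \citep{P94}. It is \textbf{PPAD-hard} if there is a reduction in the other direction, and \textbf{PPAD-complete} if both hold.\footnote{Under this convention, we do not require that an arbitrary proposed solution can be verified in polynomial time.} The class $\Sigma_2^p$ consists of the decision problems of the form ``there is $\alpha$ such that, for all $\beta$, a polynomial-time test accepts,'' where $\alpha$ and $\beta$ have polynomial length. It contains both NP and coNP.

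\section{Main result}\label{section:core}

The following two definitions are due to \citet{YZ25}.

\begin{definition}
A nonempty coalition $S$ \textbf{weakly blocks} an allocation $x$ if it has a reallocation $y$ with $y_i\wsd_i x_i$ for every $i\in S$ and $y_j\ssd_j x_j$ for some $j\in S$. It \textbf{strongly blocks} $x$ if it has a reallocation $y$ with $y_i\ssd_i x_i$ for every $i\in S$.
\end{definition}

\begin{definition}
An IR allocation is in the \textbf{strong core} if no coalition weakly blocks it, and in the \textbf{weak core} if no coalition strongly blocks it.
\end{definition}

Yu and Zhang state the blocking conditions for coalitions of two or more agents. This gives the same cores, because a single agent cannot weakly block an IR allocation.

\begin{theorem}\label{thm}
For economies with strict preferences and rational endowments:
\begin{enumerate}
\item Deciding whether the strong core is nonempty is $\Sigma_2^p$-complete.
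\item There is an algorithm that takes only the rankings and endowments as input, and returns an exact rational weak core allocation of polynomial encoding length that is sd-efficient and satisfies ETE. Finding such an allocation is in PPAD.
\item There is an economy with ten agents in which no weak core allocation satisfies weak EENE.
\item Finding any weak core allocation is PPAD-hard.
\end{enumerate}
\end{theorem}

By the second and fourth statements, finding a weak core allocation is PPAD-complete, whether or not we also ask for ETE or sd-efficiency.

\section{Proof of Theorem \ref{thm}}\label{section:proof}

We write $t^+=\max\{t,0\}$. The Borda score $u_i(y)=\sum_{o}F_i(y,o)$ is a linear function that depends only on $\succ_i$. In an economy, its value at an assignment lies in $[1,n]$. Moreover, $y\ssd_i y'$ implies $u_i(y)>u_i(y')$.

It is convenient to build examples without the requirement that $\w$ be doubly stochastic. A \textbf{market} has any finite numbers of agents and objects, strict rankings, and arbitrary nonzero endowments $\w_i\in\mathbb{Q}^O_+$. All the definitions above apply to markets. We will use the following observation.

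\begin{quote}
$(\ast)$ If every member of $S$ ranks all objects of a set $A$ above all other objects, then every IR reallocation for $S$ leaves each member's total amount of $A$ unchanged.
\end{quote}
Indeed, IR prevents each of these amounts from falling, and their sum is fixed.

\begin{lemma}\label{lem:pad}
Given a market with $n_0$ agents and $m_0$ objects, one can construct in polynomial time an economy with $n_0+m_0$ agents, including the original ones, with the following properties. The IR allocations of the market and of the economy correspond by a bijection, computable in polynomial time in both directions, that preserves both cores. Equally endowed agents remain equally endowed, and their dominance comparisons of each other's assignments are preserved.
\end{lemma}

\begin{proof}
Scale all endowments so that their grand total is $1/2$. For each original object $o$, add a \emph{keeper}. She owns $1-\sum_i\w_{i,o}$ of $o$ and no other original object, and she ranks $o$ first among the original objects. Then add $n_0$ \emph{filler} objects, which all agents rank in one common order above the original objects. An agent who owns a total of $\mu$ of the original objects is endowed with $(1-\mu)/n_0$ of each filler. The amounts $\mu$ sum to $m_0$ over the $n_0+m_0$ agents, so the resulting matrix is doubly stochastic.

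Consider an IR reallocation for any coalition. Applying $(\ast)$ to each initial segment of the order on fillers shows that every member retains her fillers. IR then forces each keeper to receive exactly her endowment. This applies to IR allocations, and also to reallocations that block them, since these are IR too. Hence deleting fillers and keepers, and undoing the scaling, is a bijection between IR allocations. It preserves weak and strong blocking in both directions. The last assertion holds because equally endowed agents have the same fillers.
\end{proof}

The second lemma is a standard consequence of duality. Consider the linear program
\[
\gamma(x)=\max\{c\cdot y: Ay\le b+Bx\}
\]
with rational data $A,B,b,c$ and a real parameter vector $x$. Call a rational affine function \emph{short} if its encoding length is at most a suitable fixed polynomial in that of the data.

\begin{lemma}\label{lem:lp}
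\textup{(a)} If $\gamma(\bar x)$ is finite, there is a short $g$ with $g(\bar x)=\gamma(\bar x)$ such that $\gamma(x)\le g(x)$ wherever the program is feasible.

\textup{(b)} If the program is infeasible at $\bar x$, there is a short $g$ with $g(\bar x)<0$ such that the program is infeasible wherever $g(x)<0$.
\end{lemma}

\begin{proof}
Take $g(x)=\pi\cdot(b+Bx)$, where $\pi$ is a vertex minimizing $\pi\cdot(b+B\bar x)$ over $\{\pi\ge0:\pi A=c\}$ in case (a), and over $\{\pi\ge0:\pi A=0,\ \sum_j\pi_j=1\}$ in case (b). The claims follow from duality and Farkas' lemma, respectively. Neither polyhedron depends on $\bar x$, and their vertices have polynomial encoding length by Cramer's rule.
\end{proof}

\subsection{Proof of the first and third statements}

\textbf{Nonemptiness of the strong core is in $\Sigma_2^p$.}

For a coalition $S$, maximize $t$ subject to the following constraints: $y$ is a reallocation for $S$, $y_i\wsd_i x_i$ for all $i\in S$, and $t\le\sum_{i\in S}(u_i(y_i)-u_i(x_i))$. Then $S$ weakly blocks $x$ exactly when this linear program is feasible and has a positive value. So it suffices to show that a nonempty strong core contains a point of polynomial encoding length.

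Let $\bar x$ be in the strong core. For each $S$, Lemma \ref{lem:lp} gives a short inequality, $g_S\le0$ or $g_S<0$, that holds at $\bar x$ and rules out weak blocking by $S$. Consider the polytope of IR allocations with $g_S\le0$ for all $S$. Each vertex is determined by $n^2$ of the constraints, so it has polynomial encoding length. The same is true of the average of a maximal affinely independent set of vertices. This average lies in the relative interior of the polytope, so every $g_S$ that is negative at $\bar x$ is negative there. It therefore belongs to the strong core.

\bigskip
\noindent\textbf{Nonemptiness of the strong core is $\Sigma_2^p$-hard.}

We use markets whose objects are divided into \emph{tiers} $\{a_t,b_t\}$, with all agents ranking the tiers in the same order. Tier $t$ is described by integers $(w_{i,t})_{i\in I}$ with a nonnegative sum. If $w_{i,t}>0$, agent $i$ owns $w_{i,t}$ units of $b_t$ and prefers $a_t$. Otherwise she owns $|w_{i,t}|$ units of $a_t$ and prefers $b_t$.

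By $(\ast)$, an IR reallocation for $S$ preserves each member's total in each tier. Such reallocations thus correspond to the net receipts $z_{i,t}$ of $a_t$, where $z_{i,t}$ lies between $0$ and $w_{i,t}$ and $\sum_{i\in S}z_{i,t}=0$. One assignment weakly dominates another exactly when $|z_{i,t}|$ is weakly larger in every tier. Write $z_t(S)=\sum_{i\in S}z_{i,t}$, and define $w_t(S)$ in the same way.

Call an IR allocation $z$ \emph{tight} if $z_{i,t}=w_{i,t}$ whenever $w_{i,t}<0$. Every strong core allocation is tight. Otherwise $z_{i,t}>w_{i,t}$ for some $i$ and $t$, and $z_t(I)=0\le w_t(I)$ gives an agent $j$ with $z_{j,t}<w_{j,t}$. These two agents gain from further trade in tier $t$, so $I$ weakly blocks.

If $z$ is tight, the weak improvements for $i$ are the vectors $z_i'$ with $z_{i,t}\le z'_{i,t}\le w_{i,t}$ for all $t$. Hence $S$ weakly blocks a tight $z$ if and only if
\begin{equation}\label{eq:tier}
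z_t(S)\le0\le w_t(S)\ \text{ for all }t,\qquad\text{and}\qquad z_t(S)<0\ \text{ for some }t.
\end{equation}
If $w_t(I)=0$, tightness forces $z_{i,t}=w_{i,t}$ for all $i$, and the condition on tier $t$ becomes $w_t(S)=0$.

The following problem is $\Sigma_2^p$-complete \citep{St76,Wr76}. Given a formula $\phi(X,Y)$ in conjunctive normal form with three literals per clause, decide whether some truth assignment to $X$ has no extension to $Y$ that satisfies $\phi$.

Given $\phi$, introduce an extra variable $v_0$. The agents are $L$ and $L'$, the two literals $v,\bar v$ of each variable $v\in X\cup Y\cup\{v_0\}$, and two agents $s_C,s_C'$ for each clause $C$. Let $[i]$ be $1$ if $i\in S$ and $0$ otherwise. We specify each tier by its function $w_t(S)$:
\begin{align*}
\text{(a)}\quad&[v]+[\bar v]-[L]-[L']&&\text{for each }v\in X\cup Y\cup\{v_0\},\\
\text{(b)}\quad&[\ell_1]+[\ell_2]+[\ell_3]+[s_C]+[s'_C]-3[L]-2[L']&&\text{for each }C=\ell_1\vee\ell_2\vee\ell_3,\\
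\text{(c)}\quad&2[v]+2[\bar v]-[L]-[L']&&\text{for each }v\in X,\\
\text{(d)}\quad&[v_0]+[\bar v_0]-[L].&&
\end{align*}
Tiers (a) and (b) have $w_t(I)=0$, and tiers (c) and (d) have $w_t(I)>0$.

Suppose that every truth assignment to $X$ has a satisfying extension, and let $z$ be tight. In each tier (c), one of the two literals receives at most $1$. Make that literal true, and extend to a satisfying assignment. In tier (d), one of $v_0,\bar v_0$ receives at most $1/2$. Make it true as well. Let $S$ consist of $L$, all true literals, and enough clause agents to make each expression (b) zero. Then \eqref{eq:tier} holds, with $z_t(S)<0$ in tier (d). So the strong core is empty.

Now suppose that some truth assignment to $X$ has no satisfying extension. Define a tight $z$ as follows. In each tier (c), the true literal receives $0$ and the false literal receives $2$. In tier (d), each literal receives $1/2$. Suppose that $S$ satisfies \eqref{eq:tier}. If $S$ contains both or neither of $L,L'$, then (a) and (b) force $S$ to be $I$ or empty. In both cases $z_t(S)=0$ for all $t$, contrary to \eqref{eq:tier}. So $S$ contains exactly one of $L,L'$ and, by (a), exactly one literal of each variable. Tier (d) now forces $L\in S$. Tiers (c) force the literals of $X$ in $S$ to be the true ones. By (b), every clause has a literal in $S$. This gives a satisfying extension, a contradiction. So $z$ is in the strong core.

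Together with Lemma \ref{lem:pad}, this proves the first statement.

\bigskip
\noindent\textbf{The weak core can be incompatible with weak EENE.}

Consider the following market with seven agents and three objects. Vectors list the amounts of $a,b,c$ in this order.
\begin{center}
\begin{tabular}{c|cc}
Agents & Endowment of each & Ranking\\\hline
$1$ & $(0,2,0)$ & $a\succ c\succ b$\\
$2,3,4,5$ & $(0,2,0)$ & $a\succ b\succ c$\\
$6,7$ & $(3,0,2)$ & $b\succ a\succ c$
\end{tabular}
\end{center}

Let $x$ be in the weak core, and put $\tau=2-x_{1,a}\in[0,2]$. Agents $2,\dots,5$ together hold at most $4+\tau$ of $a$, so one of them, $i$, has $x_{i,a}\le1+\tau/4$. By IR, these four agents hold no $c$, and agent $1$ holds at most $\tau$ of $c$. So some $j\in\{6,7\}$ has $x_{j,c}\ge2-\tau/2$, that is, $x_{j,a}+x_{j,b}\le3+\tau/2$.

Suppose that $\tau>0$. Put $s=3\tau/4$ and $t=\min\{s,1\}$, so that $t\ge\tau/2$. The assignments
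\[
y_1=(2-s,\,0,\,s),\qquad y_i=(1+t,\,1-t,\,0),\qquad y_j=(s-t,\,3+t,\,2-s)
\]
sum to $(3,4,2)$, the endowment of $\{1,i,j\}$. Agents $1$ and $i$ each receive strictly more of $a$ than in $x$, and none of their worst objects. Agent $j$ has $y_{j,b}\ge3+\tau/2\ge x_{j,b}$ and $y_{j,a}+y_{j,b}=3+s>x_{j,a}+x_{j,b}$. Thus $\{1,i,j\}$ strongly blocks $x$, a contradiction.

Hence $x_1=(2,0,0)$ and $x_{i,a}\le1$. So $x_1\ssd_i x_i$, although $\w_1=\w_i$. Lemma \ref{lem:pad} turns this market into an economy with ten agents, which proves the third statement.

\subsection{Proof of the second statement}

We first find a point that satisfies all the required conditions up to a small error $\varepsilon$, and then round it so that the error disappears. We use three known results.
\begin{itemize}
\item The Euclidean projection of a rational point onto a rational polytope can be computed exactly in polynomial time \citep{KTK80}.
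\item Consider a class of maps, each from an explicitly given rational polytope into itself, that can be evaluated exactly in polynomial time and have Lipschitz constants of polynomial encoding length. Given $\rho>0$ in binary, finding a point that the map moves by at most $\rho$ is in PPAD \citep{P94,EY10}.
\item Given $\bar x\in\mathbb{Q}^d$ and a rational $\theta\in(0,1)$, one can find in polynomial time $\nu\in\mathbb{Z}^d$ and an integer $q$ with $\|q\bar x-\nu\|_\infty\le\theta$ and $1\le q\le2^{d(d+1)/4}\theta^{-d}$ \citep{LLL82}.
\end{itemize}

\medskip
\noindent\textbf{Step 1: an approximate solution.}

Fix a rational $\varepsilon\in(0,1)$, to be specified in Step 2. Let $X_i$ be the polytope of IR assignments for $i$. Prices range over the cube $\Delta=[-1,1]^O$; allowing prices of any direction and of variable length follows \citet{Be76}. Define
\[
U_i(y,P)=u_i(y)-\frac{n}{\varepsilon^2}\Big(\big(P\cdot(y-\w_i)\big)^+\Big)^2,
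\qquad z(x)=\sum_{i\in I}(x_i-\w_i).
\]
The function $U_i$ is concave and continuously differentiable in $y$. Let $\mathcal K$ be the polytope of all $(x,P)\in\prod_iX_i\times\Delta$ in which equals have the same assignment. Writing $\Pi$ for projection, define a map on $\mathcal K$ by
\[
x_i\mapsto\Pi_{X_i}\big(x_i+\nabla_yU_i(x_i,P)\big),\qquad P\mapsto\Pi_\Delta\big(P+z(x)\big).
\]
It treats equals identically, so it maps $\mathcal K$ into itself. Its Lipschitz constant and the norms of the gradients are at most $\varepsilon^{-2}$ times a polynomial in $n$.

Let $Y$ be a compact convex set and $v\in Y$, and suppose that $v'=\Pi_Y(v+h)$ satisfies $\|v'-v\|\le\rho$. For every $y\in Y$, the projection inequality $(v+h-v')\cdot(y-v')\le0$ gives
\[
h\cdot(y-v)\le\rho\,(\operatorname{diam}Y+\|h\|).
\]
Take $\rho$ to be $\varepsilon^3$ divided by a sufficiently large polynomial in $n$, and find a point $(\bar x,P)\in\mathcal K$ that the map moves by at most $\rho$. The last inequality and concavity give
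\begin{equation}\label{eq:vi}
U_i(y,P)\le U_i(\bar x_i,P)+\varepsilon\ \text{ for all }i\text{ and }y\in X_i,
\qquad \|z(\bar x)\|_1\le P\cdot z(\bar x)+\varepsilon.
\end{equation}
Taking $y=\w_i$ shows that the penalty term in $U_i(\bar x_i,P)$ is at most $n-1+\varepsilon\le n$. So $P\cdot(\bar x_i-\w_i)\le\varepsilon$ for every $i$, and therefore
\begin{equation}\label{eq:clear}
\|z(\bar x)\|_1\le(n+1)\varepsilon.
\end{equation}

For a nonempty coalition $S$ and any $x\in\mathbb{R}^{I\times O}$, let
\[
e_S(x)=\max\Big\{\min_{i\in S}\big(u_i(y_i)-u_i(x_i)\big): y\text{ is an IR reallocation for }S\Big\}.
\]
In every reallocation for $S$, some member has $P\cdot(y_i-\w_i)\le0$. If the reallocation is IR, then \eqref{eq:vi} gives $u_i(y_i)=U_i(y_i,P)\le u_i(\bar x_i)+\varepsilon$ for that member. Thus $e_S(\bar x)\le\varepsilon$ for every $S$.

\medskip
\noindent\textbf{Step 2: exact rounding.}

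Each $e_S$ is the finite value of a linear program in which $x$ enters only the right-hand side, and whose data do not involve $\varepsilon$. Lemma \ref{lem:lp}(a) gives a short affine function $g_S\ge e_S$ with $g_S(\bar x)\le\varepsilon$.

Consider the inequalities $g_S(x)\le0$ for all $S$, together with the linear inequalities stating that $x$ is an IR allocation with ETE. By \eqref{eq:clear}, $\bar x$ violates each of them by at most $(n+1)\varepsilon$. Clear denominators in each inequality separately. There is then an integer $M$ such that each inequality has the form $c\cdot x+c_0\le0$, where
\[
c\text{ and }c_0\text{ are integral},\qquad\|c\|_1\le M,\qquad c\cdot\bar x+c_0\le M\varepsilon.
\]
We may take $M$ to be $2$ raised to a fixed polynomial in the input length. In particular, $M$ is known in advance and depends on neither $\varepsilon$ nor $\bar x$. The algorithm never needs to compute the functions $g_S$.

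Set $d=n^2$, $\theta=1/(3M)$, $Q=2^{d^2}(3M)^d$, and $\varepsilon=1/(3MQ)$. These numbers have polynomial encoding length. Run Step 1 with this $\varepsilon$, and find $\nu$ and $1\le q\le Q$ with $\|q\bar x-\nu\|_\infty\le\theta$. For each of our inequalities,
\[
c\cdot\nu+qc_0=q(c\cdot\bar x+c_0)+c\cdot(\nu-q\bar x)\le QM\varepsilon+M\theta=\tfrac23.
\]
The left-hand side is an integer, so it is at most $0$. Hence $x^\circ=\nu/q$ is an IR allocation with ETE, and $e_S(x^\circ)\le0$ for all $S$. A reallocation that strongly blocks $x^\circ$ would be IR and would raise every member's Borda score, giving $e_S(x^\circ)>0$. So $x^\circ$ is in the weak core.

\medskip
\noindent\textbf{Step 3: efficiency.}

By linear programming, maximize $\sum_iu_i(x_i)$ over the allocations with $x_i\wsd_ix_i^\circ$ for all $i$. Then average the assignments within each class of equals, and call the result $x^*$. Since $x^\circ$ satisfies ETE, averaging preserves the constraints and the objective value. So $x^*$ is IR, satisfies ETE, and is sd-efficient by optimality. A coalition that strongly blocks $x^*$ would also strongly block $x^\circ$, so $x^*$ is in the weak core.

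Everything except the approximate fixed point computation takes polynomial time. This proves the second statement.

\subsection{Proof of the fourth statement}

By Lemma \ref{lem:pad}, it is enough to prove hardness for markets. We first show that, in suitable markets, weak core allocations have approximate supporting prices. We then construct a market in which these prices solve a PPAD-hard problem.

\bigskip
\noindent\textbf{Prices from the weak core.}

Call $i$ \emph{satiated} at an allocation $x$ if $x_i$ consists entirely of her favorite object. For prices $P$, define
\[
c_i=\sum_{o\in O}x_{i,o}\min_{o'\succsim_io}P_{o'}.
\]
This is the cost of the assignment obtained from $x_i$ by replacing each object with a cheapest weakly preferred one. The next lemma adapts the argument of \citet{A78}. Coalitions cannot discard objects in our model, so we use special agents to absorb leftovers.

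\begin{lemma}\label{lem:price}
Consider a market with objects $G\cup\{\nul\}$, where $|G|=m$, $\nul\notin G$, and the objects in $G$ have total supply $E>0$. Suppose that there are $R$ agents, called \emph{sinks}, who rank $\nul$ last and each own $E+1$ units of $\nul$ and nothing else. Suppose also that no agent owns more than $E/R$ of any object in $G$. Then, for every weak core allocation $x$, there are prices $P\ge0$ with $P_\nul=0$ and $\max_oP_o=1$ such that
\begin{equation}\label{eq:price}
\sum_{i\text{ not satiated}}(P\cdot\w_i-c_i)^+\le m(m+1)E/R.
\end{equation}
If $x$ is rational, such prices can be computed in polynomial time.
\end{lemma}

\begin{proof}
Put $\lambda=E/R$. Choose a sink $s$ who holds a total of at most $\lambda$ of the objects in $G$. For $i\ne s$, let $Z_i\subseteq\mathbb{R}^G$ consist of $0$ and the restrictions to $G$ of all vectors $y-\w_i$, where $y$ is an assignment with $y\ssd_ix_i$. Every coordinate of every point of $\conv Z_i$ is at least $-\lambda$.

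We claim that no $z\in\sum_{i\ne s}\conv Z_i$ has all its coordinates below $-(m+1)\lambda$. Suppose that $z$ does. By the Shapley--Folkman lemma \citep{Starr69}, we can write $z=\sum_iz_i$ with $z_i\in\conv Z_i$ for all $i$, and $z_i\in Z_i$ for all but at most $m$ agents. Let $S=\{i:z_i\in Z_i\setminus\{0\}\}$, and give each $i\in S$ an assignment $y_i\ssd_ix_i$ that generates $z_i$.

The leftover vector $r=-\sum_{i\in S}z_i$ exceeds $(m+1)\lambda-m\lambda=\lambda$ in every coordinate, and its total is at most $E$. Give $r$ to $s$, and complete her assignment with $\nul$. The objects in $G$ then balance within $S\cup\{s\}$. So does $\nul$, because each member's total is unchanged. The sink has strictly more of every object in $G$ than in $x$, so she is strictly better off. Thus $S\cup\{s\}$ strongly blocks $x$, which proves the claim.

By the separating hyperplane theorem, there is a nonzero $P\in\mathbb{R}^G_+$ with $P\cdot z\ge-(m+1)\lambda\sum_oP_o$ on $\sum_{i\ne s}\conv Z_i$. Normalize $\max_oP_o=1$ and set $P_\nul=0$. Then
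\[
\sum_{i\ne s}\ \inf_{z_i\in Z_i}P\cdot z_i\ge-m(m+1)\lambda,
\]
and each infimum is nonpositive. Suppose that $i$ is not satiated. Some assignment of cost $c_i$ weakly dominates $x_i$, and mixing it with arbitrarily little of her favorite assignment makes the dominance strict. Her infimum is therefore at most $-(P\cdot\w_i-c_i)^+$. The sink $s$ contributes nothing to \eqref{eq:price}, because $P\cdot\w_s=0$. This proves \eqref{eq:price}.

To compute prices, try each object of $G$ as the one with price $1$, and impose $0\le P\le1$ and $P_\nul=0$. For the agents who are not satiated, introduce variables $t_{i,o}$ and $h_i\ge0$ with $t_{i,o}\le P_{o'}$ for all $o'\succsim_io$ and $h_i\ge P\cdot\w_i-\sum_ox_{i,o}t_{i,o}$. Adding the constraint $\sum_ih_i\le m(m+1)\lambda$ gives a linear system that expresses \eqref{eq:price}.
\end{proof}

\medskip
\noindent\textbf{The construction.}

A \emph{threshold game} \citep{PP21} is a directed graph on a vertex set $V$. Let $N(v)$ be the set of in-neighbors of $v$. A \emph{solution} is a vector $\xi\in[0,1]^V$ such that, for every $v$,
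\begin{equation}\label{eq:game}
\sum_{u\in N(v)}\xi_u>\tfrac35\ \Longrightarrow\ \xi_v\le\tfrac1{10},
\qquad
\sum_{u\in N(v)}\xi_u<\tfrac25\ \Longrightarrow\ \xi_v\ge\tfrac9{10}.
\end{equation}
Finding a solution is PPAD-hard even when all in-degrees and out-degrees are at most two \citep[Theorem 4.23, with error $1/10$]{DFHM24}.

We may assume that every out-degree is positive. Indeed, vertices of out-degree zero can be deleted repeatedly, and later given best responses in the reverse order. By adding disjoint directed cycles, we may also assume that $k=|V|$ exceeds any fixed constant. All constants in the notation $\bigO(\cdot)$ below are absolute. Set
\[
\eta=k^{-3},\qquad H=k^5,\qquad K=k^{10},\qquad J=\{0,1,2,k,k+1,k+2\}.
\]

The set $G$ contains a \emph{reference object} $r_j$ for each $j\in J$, and two \emph{variable objects} $a_v,b_v$ for each $v\in V$. So $m=2k+6$. There is one further object, $\nul$. For the variable objects, define
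\begin{align*}
j(a_v)&=1,& e(a_v)&=\text{out-degree of }v,& \sigma(a_v)&=\frac{3}{2k},\\
j(b_v)&=k,& e(b_v)&=1,& \sigma(b_v)&=\frac{|N(v)|+1/2}{k}.
\end{align*}
For a variable object $o$, write $\underline o=r_{j(o)}$ and $\overline o=r_{j(o)+1}$. These two objects will bound the price of $o$ from below and above.

The agents come in the following groups. The last column gives the beginning of the group's ranking, best first. The unlisted objects follow in any fixed order.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
Group & One for each & Total endowment in $G$ & Ranking\\\hline
anchor & $j\in J\setminus\{0\}$ & $K(1+j\eta)$ of $r_0$ & $r_j,\ \nul$\\
anchor & $j\in J\setminus\{0\}$ & $K$ of $r_j$ & $r_0,\ \nul$\\
floor & variable object $o$ & $3H$ of $\underline o$ & $o,\ \underline o,\ \nul$\\
ceiling & variable object $o$ & $H$ of $o$ & $\overline o,\ o,\ \nul$\\
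buyer & variable object $o$ & $e(o)-\sigma(o)$ of $r_0$ & $o,\ \nul$\\
converter & arc $(u,v)$ & $1$ of $a_u$ & $b_v,\ r_0,\ a_u$\\
converter & vertex $v$ & $1$ of $b_v$ & $r_{k+2},\ a_v,\ b_v$
\end{tabular}
\end{center}
The supply of a variable object $o$ is thus $H+e(o)$. Let $E=\bigO(k^{10})$ be the total supply of $G$, and let $R=\lceil m(m+1)Ek^6\rceil$. Each group consists of $R$ agents who share its endowment equally. Each of these agents, except the converters, also owns $E+1$ units of $\nul$. Finally, add $R$ sinks. The market has polynomial size and satisfies the assumptions of Lemma \ref{lem:price}. The right-hand side of \eqref{eq:price} is at most $k^{-6}$.

The converters carry the computation. A converter group will trade its unit for a mixture of a dearer object and a cheaper one, in proportions fixed by its budget. If the price of its endowment rises, it demands more of the dearer object and less of the cheaper one. In this way, a high price of $a_u$ raises the price of $b_v$, and a high price of $b_v$ lowers the price of $a_v$.

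Let $x$ be any weak core allocation, and let $P$ be given by Lemma \ref{lem:price}. We recover a solution of the game from $P$ in four steps.

\medskip
\noindent\textbf{Step 1: budgets nearly balance.}

Let $D=\sum_{i\in I}(P\cdot\w_i-c_i)^+$, where the sum now includes the satiated agents. Only converters can be satiated, since every other agent has a favorite object in $G$ and a total endowment greater than $E$. There are at most $3k$ converter groups, and all prices are at most $1$. Hence
\[
D\le k^{-6}+3k.
\]

For a set $T$ of agents, write $x_T=\sum_{i\in T}x_i$ and $\w_T=\sum_{i\in T}\w_i$. Call a holding of an object in $G$ \emph{stray} if its holder is a sink, or belongs to a group that does not list the object in the table. We have the following three facts.
\begin{itemize}
\item[(A)] $|P\cdot x_T-P\cdot\w_T|\le D$ for every set $T$ of agents.
\item[(B)] If a group $T$ ranks $o'$ above $o$, then $(P_o-P_{o'})x_{T,o}\le D$.
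\item[(C)] The total value of all stray holdings is at most $2D$.
\end{itemize}
For (A), the inequalities $P\cdot x_i\ge c_i$ give $P\cdot(x_T-\w_T)\ge-D$. The same bound for $I\setminus T$ gives the other direction. Next,
\[
\sum_{i\in I}\sum_{o\in O}x_{i,o}\Big(P_o-\min_{o'\succsim_io}P_{o'}\Big)=\sum_{i\in I}(P\cdot\w_i-c_i)\le D,
\]
and all terms on the left are nonnegative. This gives (B). It also bounds by $D$ the total value of holdings that are ranked below $\nul$ by their holders. The sinks hold value at most $D$ by (A), and converters have no stray holdings by IR. This gives (C).

For a variable object $o$, let $\alpha_o$ and $\beta_o$ be the amounts of $o$ held by its floor group and its ceiling group. By IR, the floor group holds at least $3H-\alpha_o$ of $\underline o$, and the ceiling group holds at least $H-\beta_o$ of $\overline o$. Applying (A) to these two groups gives
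\begin{equation}\label{eq:band}
(P_o-P_{\underline o})\,\alpha_o\le D,\qquad
(P_{\overline o}-P_o)(H-\beta_o)\le D,\qquad
P_o(\beta_o-H)\le D.
\end{equation}

\medskip
\noindent\textbf{Step 2: prices lie in narrow intervals.}

The agents outside the anchor groups own value $\bigO(k^6)$ in total. By (A), they also hold value $\bigO(k^6)$. Fix $j\in J\setminus\{0\}$. By (A) and (C), the anchor group that ranks $r_j$ first holds an amount of $r_j$ worth $K(1+j\eta)P_{r_0}+\bigO(k)$. The holdings of $r_j$ by other anchor groups are stray. The supply of $r_j$ is worth $KP_{r_j}+\bigO(k^6)$. Equating the values of supply and holdings gives
\begin{equation}\label{eq:ref}
P_{r_j}=(1+j\eta)P_{r_0}+\bigO(k^{-4}).
\end{equation}

Now let $o$ be a variable object. Its supply is at most $2H$, so its floor group holds at least $H$ of $\underline o$. By (B),
\begin{equation}\label{eq:low}
P_o\ge P_{\underline o}-D/H\ge P_{\underline o}-\bigO(k^{-4}).
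\end{equation}
Suppose that $g=P_o-\max\{P_{\underline o},P_{\overline o}\}$ is positive. Then $g\alpha_o\le D$ by \eqref{eq:band}, and $g\beta_o\le D$ by (B). Every other holding of $o$ is stray, or belongs to the buyer group of $o$ or to converters. By (A) and (C), these holdings are worth $\bigO(k)$ in total. Since $g\le P_o$ and the supply of $o$ is at least $H$, we get $gH=\bigO(k)$. So, in all cases,
\begin{equation}\label{eq:high}
P_o\le\max\{P_{\underline o},P_{\overline o}\}+\bigO(k^{-4}).
\end{equation}

By \eqref{eq:ref}--\eqref{eq:high}, every object in $G$ has price $P_{r_0}+\bigO(k^{-2})$. The largest price is $1$, so all these prices equal $1+\bigO(k^{-2})$. Define
\[
q(o)=\frac{P_o/P_{r_0}-1}{\eta}\qquad(o\in G).
\]
For a variable object $o$, let $\zeta(o)$ be the point of $[0,1]$ nearest to $q(o)-j(o)$. Then \eqref{eq:ref}--\eqref{eq:high} give
\begin{equation}\label{eq:q}
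q(r_j)=j+\bigO(1/k),\qquad q(o)=j(o)+\zeta(o)+\bigO(1/k).
\end{equation}

\medskip
\noindent\textbf{Step 3: the converters' holdings.}

Consider a converter group that lists $o_1,o_2,o_3$ in this order, and thus owns $o_3$. Write $q_\ell=q(o_\ell)$. For both kinds of converter, \eqref{eq:q} gives
\[
q_2+\tfrac12\le q_3\le q_1-\tfrac12.
\]
A satiated member therefore has $c_i=P_{o_1}/R>P_{o_3}/R=P\cdot\w_i$, and contributes nothing to $D$. So the bound on $D$ improves to
\[
D\le k^{-6}.
\]

Let $y_\ell$ be the group's holding of $o_\ell$. IR gives $y_1+y_2+y_3=1$. Dividing (B) and (A) by $\eta P_{r_0}$, we obtain
\[
(q_3-q_2)y_3=\bigO(k^{-3}),\qquad (q_1-q_2)y_1+(q_3-q_2)y_3=q_3-q_2+\bigO(k^{-3}).
\]
It follows that
\[
y_1=\frac{q_3-q_2}{q_1-q_2}+\bigO(k^{-3}),\qquad
y_2=\frac{q_1-q_3}{q_1-q_2}+\bigO(k^{-3}),\qquad
y_3=\bigO(k^{-3}).
\]

Let $\kappa(o)$ be the total amount of a variable object $o$ held by converters. At most three converter groups list $o$. Using \eqref{eq:q} and $q(r_0)=0$, we get
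\begin{align*}
\kappa(b_v)&=\sum_{u\in N(v)}\frac{q(a_u)}{q(b_v)}+\bigO(k^{-3})
=\frac{|N(v)|+\sum_{u\in N(v)}\zeta(a_u)}{k}+\bigO(k^{-2}),\\
\kappa(a_v)&=\frac{q(r_{k+2})-q(b_v)}{q(r_{k+2})-q(a_v)}+\bigO(k^{-3})
=\frac{2-\zeta(b_v)}{k}+\bigO(k^{-2}).
\end{align*}
Define $\psi(o)=k(\kappa(o)-\sigma(o))$. Then
\begin{equation}\label{eq:psi}
\psi(b_v)=\sum_{u\in N(v)}\zeta(a_u)-\tfrac12+\bigO(1/k),\qquad
\psi(a_v)=\tfrac12-\zeta(b_v)+\bigO(1/k).
\end{equation}

\medskip
\noindent\textbf{Step 4: the prices solve the game.}

Let $o$ be a variable object. All prices in $G$ are $1+\bigO(k^{-2})$. So, by (A) and (C), the buyer group of $o$ holds $e(o)-\sigma(o)+\bigO(k^{-2})$ of it, and the stray holdings of $o$ amount to $\bigO(k^{-6})$. All holdings of $o$ add up to $H+e(o)$, which gives
\begin{equation}\label{eq:balance}
\psi(o)=k\big((H-\beta_o)-\alpha_o\big)+\bigO(1/k).
\end{equation}

If $\zeta(o)\le9/10$, then $P_{\overline o}-P_o\ge\eta/20$ by \eqref{eq:q}. So \eqref{eq:band} gives $H-\beta_o\le20k^{-3}$, and \eqref{eq:balance} gives $\psi(o)\le\bigO(1/k)$.

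If $\zeta(o)\ge1/10$, then $P_o-P_{\underline o}\ge\eta/20$. So \eqref{eq:band} gives $\alpha_o\le20k^{-3}$ and $H-\beta_o\ge-2k^{-6}$, and \eqref{eq:balance} gives $\psi(o)\ge-\bigO(1/k)$.

Since $k$ is large, we conclude that
\begin{equation}\label{eq:switch}
\psi(o)\ge\tfrac1{20}\ \Longrightarrow\ \zeta(o)>\tfrac9{10},\qquad
\psi(o)\le-\tfrac1{20}\ \Longrightarrow\ \zeta(o)<\tfrac1{10}.
\end{equation}

Set $\xi_v=\zeta(a_v)$. If $\sum_{u\in N(v)}\xi_u>3/5$, then \eqref{eq:psi} and \eqref{eq:switch} give $\zeta(b_v)>9/10$, and applying them again gives $\xi_v<1/10$. If the sum is less than $2/5$, they give $\zeta(b_v)<1/10$ and then $\xi_v>9/10$. So $\xi$ satisfies \eqref{eq:game}. By Lemma \ref{lem:price}, $\xi$ can be computed from $x$ in polynomial time. This proves the fourth statement and completes the proof of Theorem \ref{thm}.

\end{document}
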